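# Recovering Planted Partitions under Local Separation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a polynomial time algorithm that recovers a planted partition exactly under a separation condition in which each pair of clusters pays only for its own sizes and variances. If cluster $r$ has $n_r$ vertices and largest edge variance $\sigma_r^2$, it suffices that the squared distance between the expected columns of clusters $r$ and $s$ exceed a constant times $\sigma_r^2(n/n_r+\log n)+\sigma_s^2(n/n_s+\log n)$. For $k$ clusters of comparable size, this lowers the factor $k^6\log n$ in the theorem of Dasgupta, Hopcroft, Kannan and Mitra to $k+\log n$. Clusters may have polylogarithmic size, the variances need no lower bound, and the algorithm is given no parameter of the model.

## 1 Introduction

In the planted partition model, the vertices of a graph belong to hidden clusters $T_1,\dots,T_k$. Edges appear independently, with probabilities determined by the clusters of their endpoints, and the goal is to find the clusters from one sample of the graph. Since the work of McSherry [19], general results for this model have been stated as separation conditions: recovery is possible when the expected adjacency vectors of different clusters are far apart compared with the noise.

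Most such conditions measure the noise by two global quantities, the largest variance in the graph and the size of the smallest cluster. A single dense or small cluster then raises the requirement on every pair, including pairs that have nothing to do with it. Dasgupta, Hopcroft, Kannan and Mitra [11] showed that the variances of the two clusters being compared can replace the largest variance. The price was a factor $k^5$ and an assumption that the clusters are balanced. Later work [15, 21] found what is believed to be the right dependence on $k$, but returned to global measures of noise.

In this paper we obtain both advantages at once, and we make the dependence on the sizes local as well. Each cluster is assigned a radius determined by its own size and variance. A cluster is recovered exactly if its distance from each other cluster is a large constant times the sum of the two radii. The other clusters need not be separated from one another.

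For an example, take $k=n^{1/4}$ clusters of equal size. Let one have internal density $1/2$, and let all other probabilities be of order $n^{-1/2}$. The squared distance between two of the sparse clusters is then $O(1)$. The conditions of [15, 21] require it to be of order at least $n^{1/4}$, and that of [11] requires $n\log n$. Ours requires $n^{-1/4}$.

Our algorithm is not the second eigenvector heuristic analyzed in [11]. It takes eigenvectors of the solution of a regularized convex program. This solution is insensitive to the rows of any one cluster, so we can analyze each cluster while treating the other rows as arbitrary. We never bound the spectral norm of the noise, which is where the largest variance usually enters.

## 2 Model

The vertex set $V=\{1,\dots,n\}$ is divided into clusters $T_1,\dots,T_k$ of sizes $n_1,\dots,n_k$, the smallest being $n_{\min}$. There is a symmetric matrix $P\in[0,1]^{k\times k}$, and $A_{uv}=P_{rs}$ for $u\in T_r$, $v\in T_s$. The input is a symmetric $0/1$ matrix $\widehat A$ whose entries above the diagonal are independent, with $\mathbf E[\widehat A_{uv}]=A_{uv}$. We never use its diagonal.

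Let $\boldsymbol\mu_r$ be the column of $A$ shared by the vertices of $T_r$, and put
$$\Delta_{rs}=\|\boldsymbol\mu_r-\boldsymbol\mu_s\|,\qquad \sigma_r^2=\max_s P_{rs}(1-P_{rs}).$$
Unmarked norms are Euclidean and logarithms are natural. Throughout, $\delta>0$ is fixed, $c=c(\delta)$ is a large constant, and $n$ is sufficiently large. As in [21], we assume $n_{\min}\ge c\log n$.

**Separation Condition.** Clusters $T_r$ and $T_s$ are *separated* if $n_r,n_s\ge c\log^3 n$ and
$$\Delta_{rs}^2> c\left[\sigma_r^2\Big(\frac n{n_r}+\log n\Big)+\sigma_s^2\Big(\frac n{n_s}+\log n\Big)\right].\tag{1}$$

**Theorem 1.** *There is a randomized polynomial time algorithm that, given only $\widehat A$ and $\delta$, outputs a partition of $V$ with the following property. With probability at least $1-n^{-\delta}$, every cluster that is separated from all the other clusters is a part of the output. In particular, if all pairs are separated, the output is exactly $T_1,\dots,T_k$.*

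Section 5 treats clusters with between $c\log n$ and $c\log^3n$ vertices. As is customary for spectral algorithms, we regard real arithmetic and eigendecompositions as exact. We have not tried to keep constants small.

## 3 Related Work

Write $\sigma_{\max}=\max_r\sigma_r$ and $p_{\max}=\max_{r,s}P_{rs}$, so that $p_{\max}\ge\sigma_{\max}^2$. The table lists conditions for exact recovery in polynomial time with a general matrix $P$, omitting constants and side assumptions.

| Result | Required $\Delta_{rs}^2$ |
|---|---|
| McSherry [19] | $k\,\sigma_{\max}^2(n/n_{\min}+\log n)$ |
| Dasgupta et al. [11] | $k^5(\sigma_r^2+\sigma_s^2)(n/n_{\min})\log n$ |
| Vu [21] | $\sigma_{\max}^2\,n/n_{\min}+\log n$ |
| Giraud and Verzelen [15] | $p_{\max}(n/n_{\min}+\log n)$ |
| Theorem 1 | $\sigma_r^2(n/n_r+\log n)+\sigma_s^2(n/n_s+\log n)$ |

The last line is at most a constant times each of the others, and it can be smaller than all of them by a power of $n$. The theorem of [11] also assumes $\sigma_r^2\ge\log^6n/n$ and $n_{\min}=\Omega(n/k)$. Since $\Delta_{rs}^2\le n$, its hypotheses force $n_{\min}=\Omega(n^{2/3})$, so Theorem 1 contains it. The conditions of Awasthi and Sheffet [3] and Mitra [20] also use a global noise level and carry an additional dependence on $k$.

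More is known for special models. Abbe and Sandon [1] found the sharp threshold for fixed $k$, linear sizes and logarithmic degrees. When all probabilities between clusters are equal and smaller than those within clusters, there are results for growing $k$ [8], for unequal densities [16], and for large clusters in the presence of small ones [2]. Within their own settings these results can be stronger than ours.

For mixtures with bounded covariances and nearly uniform weights, Diakonikolas, Kane, Lee and Pittas [13] cluster most of the points at separation $(\sigma_r+\sigma_s)\sqrt k$. We follow them in running list-decodable mean estimation [7] for every guess of the variance. Their guarantee needs more samples per cluster than there are dimensions, whereas a cluster in a graph supplies only $n_r$ vectors in dimension $n$. The empirical covariance of these vectors can have norm of order $\sigma_r^2n/n_r$. Substituting this into the usual list-decoding bound gives squared error $\sigma_r^2(n/n_r)^2$, and much of our proof is devoted to removing the square.

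We borrow several other ideas. Improving a candidate mean by finding a subspace with a semidefinite program, and then projecting a sample onto it, comes from Cherapanamjeri, Mohanty and Yau [9]; see also [12]. Lemma 2 is a PAC-Bayesian argument in the style of Catoni and Giulini [6], and its second application recovers an estimate of the kind proved by Lugosi and Mendelson [17]. Obtaining stability from regularization is classical [5]. Our dissimilarity between vertices resembles the one in [15, Section 3.4], and the property we prove for it is the strict separation of Balcan, Blum and Vempala [4].

## 4 Algorithm

### 4.1 Algorithm Sketch

The first phase builds a list of vectors containing, for each cluster, an estimate of its center with error $O(\sigma_r\sqrt{n/n_r})$. Suppose we have an estimate with error $R$. A convex program finds a subspace of dimension much smaller than $R^2/\sigma_r^2$ that contains almost all of the error vector. A fresh row from the cluster has little noise in such a subspace, so it can be used to correct the estimate. We do not know which rows belong to the cluster, so we try them all and shorten the resulting list by voting. Early rounds need little accuracy and hence few rows. The batches can therefore grow geometrically, and using fresh rows in every round costs only a constant factor. This is the content of Lemmas 2 to 6.

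The list may contain many useless vectors, and we make no attempt to identify them. The second phase uses all differences of list vectors, with their coordinates truncated, as directions along which to compare vertices. In the resulting dissimilarity, a vertex is closer to its own cluster than to any cluster separated from it (Lemmas 7 and 8).

Finally, we join each vertex to its $\Theta(\log n)$ nearest neighbors. Doing so on two independent sets of coordinates makes each fully separated cluster connected (Lemma 9). This is why we need neither $k$ nor a distance threshold.

### 4.2 Proof

Lemmas 2 to 6 concern the following setting. There are at most $n$ rows $\mathbf x_v\in[0,1]^d$, where $d\le n$. Some of them, the *inliers*, have the form $\mathbf x_v=\boldsymbol\mu+\boldsymbol\xi_v$. The $\boldsymbol\xi_v$ are independent, with mean zero and covariance at most $\sigma^2I$, where $1/n\le\sigma\le2$. The other rows are arbitrary fixed vectors. We write $\mathrm{KL}$ for relative entropy.

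We first show that most inliers have little noise in a random direction, even if the law of that direction depends mildly on the data.

**Lemma 2.** *Fix $h$ inliers and a Gaussian measure $Q_0$ on $\mathbb R^d$. With probability at least $1-e^{-h/128}$, the following holds for every Gaussian measure $Q$ with $\mathrm{KL}(Q\|Q_0)\le h/128$. All but at most $h/4$ of these inliers satisfy*
$$\mathbf E_{\mathbf g\sim Q}\langle\boldsymbol\xi_v,\mathbf g\rangle^2\le2^{13}\sigma^2\,\mathbf E_{\mathbf g\sim Q}\|\mathbf g\|^2.\tag{2}$$

*Proof.* Let $N(\mathbf g)$ count the inliers with $\langle\boldsymbol\xi_v,\mathbf g\rangle^2>128\sigma^2\|\mathbf g\|^2$. For fixed $\mathbf g$, each is counted with probability at most $1/128$, by Chebyshev's inequality. Independence gives $\mathbf E\,e^{N(\mathbf g)}\le e^{2h/128}$. By Fubini's theorem and Markov's inequality, $\int e^N dQ_0\le e^{3h/128}$ with probability at least $1-e^{-h/128}$. On this event, the Donsker–Varadhan inequality gives, for every $Q$ in the statement,
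$$\int N\,dQ\le \mathrm{KL}(Q\|Q_0)+\log\int e^N dQ_0\le \frac h{32}.$$

Let $M=\mathbf E_Q\|\mathbf g\|^2$ and suppose $v$ violates (2). Any real Gaussian $Z$ has $\mathbf EZ^4\le3(\mathbf EZ^2)^2$, so the Paley–Zygmund inequality gives $Z^2\ge\frac14\mathbf EZ^2$ with probability at least $3/16$. Hence $\langle\boldsymbol\xi_v,\mathbf g\rangle^2>2^{11}\sigma^2M$ with $Q$-probability at least $3/16$. Also, $\|\mathbf g\|^2>16M$ with $Q$-probability at most $1/16$. So $v$ contributes at least $1/8$ to $\int N\,dQ$, and there are at most $h/4$ such $v$. □

We now define the convex program. It takes a batch $B$ of rows, a fixed vector $\boldsymbol\nu$ and a radius $R$. Put $\mathbf y_v=\mathbf x_v-\boldsymbol\nu$ and
$$\beta=\frac1{8R^2},\qquad\tau=\frac1{2^{16}\sigma^2},\qquad\mathcal K=\{W:0\prec W\preceq\beta I,\ \operatorname{tr}W\le\tau\}.$$
The objective is the concave function
$$F(W)=\sum_{v\in B}\min\{1,\mathbf y_v^\top W\mathbf y_v\}+128\log\det W.\tag{3}$$
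Let $W\in\mathcal K$ be any matrix with $F(W)\ge\max_{\mathcal K}F-1$. Let $\Pi=\Pi(B,\boldsymbol\nu,R)$ be the orthogonal projection onto the span of the eigenvectors of $W$ with eigenvalue greater than $\beta/2$.

The determinant term ensures that $W$ carries little information about the inliers.

**Lemma 3.** *Suppose $B$ contains $h\ge1$ inliers. There is a matrix $W_0\succ0$, not depending on their values, such that $\mathrm{KL}\big(\mathcal N(0,W)\,\|\,\mathcal N(0,W_0)\big)\le h/128$.*

*Proof.* Delete the terms of the inliers from (3), and write what remains as $F_0=G+128\log\det$, with $G$ concave. The superlevel sets of $F_0$ in $\mathcal K$ are compact, so it has a maximizer $W_0$. Since $F_0\le F\le F_0+h$, we have $F_0(W_0)-F_0(W)\le h+1$.

For $W_\varepsilon=(1-\varepsilon)W_0+\varepsilon W$ with $0<\varepsilon<1$, optimality of $W_0$ and concavity of $G$ give
$$0\ge\varepsilon\big(G(W)-G(W_0)\big)+128(\log\det W_\varepsilon-\log\det W_0).$$
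Dividing by $\varepsilon$ and letting $\varepsilon\to0$, we get $G(W_0)-G(W)\ge128(\operatorname{tr}(W_0^{-1}W)-d)$. Therefore
$$2h\ge F_0(W_0)-F_0(W)\ge128\left[\operatorname{tr}(W_0^{-1}W)-d-\log\det(W_0^{-1}W)\right].$$
The bracket is twice the relative entropy in question. □

The next lemma is the main step. It says that the range of $\Pi$ has small dimension and contains nearly all of the error of $\boldsymbol\nu$.

**Lemma 4.** *Suppose $B$ contains $h\ge2^{20}$ inliers, $\|\boldsymbol\nu-\boldsymbol\mu\|\le R$, and $R^2\ge2^{40}\sigma^2n/h$. Then $\operatorname{rank}\Pi\le2^{-12}R^2/\sigma^2$, and with probability at least $1-2e^{-h/128}$,*
$$\|(I-\Pi)(\boldsymbol\mu-\boldsymbol\nu)\|\le R/32.$$

*Proof.* The rank is at most $2\tau/\beta=2^{-12}R^2/\sigma^2$. For the second claim we apply Lemma 2 twice.

First take $Q_0=\mathcal N(0,W_0)$ and $Q=\mathcal N(0,W)$, as Lemma 3 permits. All but $h/4$ inliers have $\boldsymbol\xi_v^\top W\boldsymbol\xi_v\le2^{13}\sigma^2\tau=1/8$. Also $(\boldsymbol\mu-\boldsymbol\nu)^\top W(\boldsymbol\mu-\boldsymbol\nu)\le\beta R^2=1/8$. These inliers therefore satisfy
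$$\mathbf y_v^\top W\mathbf y_v\le1/2.\tag{4}$$

Next take $Q_0=\mathcal N(0,\frac{64}hI)$ and $Q=\mathcal N(\mathbf z,\frac{64}hI)$ with $\|\mathbf z\|=1$. The relative entropy is $h/128$. So, simultaneously for every unit vector $\mathbf z$, all but $h/4$ inliers satisfy
$$\langle\boldsymbol\xi_v,\mathbf z\rangle^2\le2^{13}\sigma^2(1+64d/h)\le2^{20}\sigma^2n/h\le2^{-20}R^2.\tag{5}$$

We may assume $(I-\Pi)(\boldsymbol\mu-\boldsymbol\nu)\neq0$. Let $\mathbf z$ be the unit vector in this direction, and set
$$\varepsilon=\frac\beta{2\tau}=\frac{2^{12}\sigma^2}{R^2}\le\frac{2^{-28}h}{n},\qquad W'=(1-\varepsilon)W+\frac\beta2\mathbf z\mathbf z^\top.$$
The trace of $W'$ is at most $\tau$. The vector $\mathbf z$ lies in an invariant subspace of $W$ on which $W\preceq\frac\beta2I$, so $W'\preceq\beta I$. Thus $W'\in\mathcal K$.

Let $M$ be the number of inliers that satisfy (4) and have $|\langle\mathbf y_v,\mathbf z\rangle|>R/64$. In passing from $W$ to $W'$, each term of the sum in (3) changes by at least $-\varepsilon$. Each of these $M$ terms changes by at least $2^{-16}-\varepsilon$, since $\frac\beta2(R/64)^2=2^{-16}$. The log-determinant changes by at least $d\log(1-\varepsilon)\ge-2\varepsilon n$. Hence
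$$1\ge F(W')-F(W)\ge2^{-16}M-257\varepsilon n,$$
and so $M\le2^{16}+257\cdot2^{-12}h<h/4$.

At least $h/2$ inliers satisfy both (4) and (5), so one of them has $|\langle\mathbf y_v,\mathbf z\rangle|\le R/64$. For this inlier,
$$\|(I-\Pi)(\boldsymbol\mu-\boldsymbol\nu)\|=\langle\mathbf y_v,\mathbf z\rangle-\langle\boldsymbol\xi_v,\mathbf z\rangle\le R/64+R/1024<R/32.\qquad\square$$

Each correction step multiplies the number of candidates, so we need a way to shorten the list.

**Lemma 5.** *There is a polynomial time procedure **Prune** that takes a fixed list of fewer than $2^J$ points, a radius $\eta$, an integer $q$ and $J$ disjoint batches of rows, and returns at most $qJ$ points. Suppose that*

- *the list has a point within $\eta$ of $\boldsymbol\mu$, and $\eta^2\ge4q\sigma^2$;*
- *each batch has at least $h_0\ge1$ inliers, and they form at least a $4/q$ fraction of it.*

*Then with probability at least $1-Je^{-h_0/8}$, some returned point is within $5\eta$ of $\boldsymbol\mu$.*

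*Proof.* The procedure has $J$ stages. Stage $i$ does the following to the current list.

1. Scan the ungrouped points, selecting each one that is more than $4\eta$ from all those already selected in this scan. Whenever $q$ points have been selected, make them a group and begin a new scan.
2. When a scan ends with fewer than $q$ points selected, add these to the output, and delete all ungrouped points from the list.
3. In each group, every row of batch $i$ votes for its nearest point. Keep only the points that receive at least a $2/q$ fraction of the votes in their group. (If the batch is empty, keep none.)

Each stage outputs fewer than $q$ points and at least halves the list, so the list is empty at the end.

Let $\boldsymbol\nu^*$ be a point within $\eta$ of $\boldsymbol\mu$. If it is deleted in step 2, some output point is within $4\eta$ of it, as required. It remains to bound the probability that it is deleted in step 3.

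Condition on the earlier batches, which determine the groups. If an inlier $v$ votes for another point $\boldsymbol\nu'$ of the group of $\boldsymbol\nu^*$, then $\mathbf x_v-\boldsymbol\nu^*$ has a component greater than $2\eta$ in the direction of $\boldsymbol\nu'-\boldsymbol\nu^*$. So $\boldsymbol\xi_v$ has a component greater than $\eta$ in that direction. By Chebyshev's inequality and a union bound, this happens for some $\boldsymbol\nu'$ with probability at most $q\sigma^2/\eta^2\le1/4$. By Hoeffding's inequality, at least half of the inliers vote for $\boldsymbol\nu^*$, except with probability $e^{-h_0/8}$. In that case $\boldsymbol\nu^*$ is kept. □

We can now iterate.

**Lemma 6.** *There is a randomized polynomial time procedure **Centers** that takes the rows, $n$, $\sigma$ and an integer $1\le m\le n$, and returns $O(n\log n)$ points. If there are at least $m$ inliers and $m\ge\frac c{16}\log^3n$, then with probability at least $1-n^{-\delta-2}$ some returned point is within $2^{21}\sigma\sqrt{n/m}$ of $\boldsymbol\mu$.*

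*Proof.* Set
$$J=\lceil3\log_2n\rceil,\quad q=\lceil16n/m\rceil,\quad\alpha=\frac1{2J(J+2)},\quad R_j=2^{J-j+21}\sigma\sqrt{n/m}.$$
Assign each row independently to at most one batch. For $1\le j\le J$, a row goes to $B_j$ with probability $\alpha+4^{j-J-1}$, and to each of $B_{j,0},\dots,B_{j,J}$ with probability $\alpha$. These probabilities sum to less than $1/2+1/3$.

Start with $\mathcal L_0=\{\mathbf 0\}$. In round $j=1,\dots,J$, form the points
$$\boldsymbol\nu+\Pi(B_j,\boldsymbol\nu,R_{j-1})(\mathbf x_v-\boldsymbol\nu),\qquad\boldsymbol\nu\in\mathcal L_{j-1},\ v\in B_{j,0}.\tag{6}$$
Apply **Prune** to them, with $\eta=R_{j-1}/16$ and batches $B_{j,1},\dots,B_{j,J}$, to obtain $\mathcal L_j$. Return $\mathcal L_J$. Every $\mathcal L_j$ has at most $qJ=O(n\log n)$ points, so (6) always gives fewer than $2^J$ points.

By the Chernoff bound, a batch sampled at rate $\pi\ge\alpha$ has at least $\pi m/2$ inliers and at most $2\pi n$ rows, except with probability $2e^{-\alpha m/8}$. Fix an assignment for which this holds for all batches. Each batch then has at least $h_0=\alpha m/2\ge2^{20}$ inliers, forming at least a fraction $m/(4n)\ge4/q$ of it. Moreover $B_j$ has $h\ge4^{j-J}m/8$ inliers, which gives $R_{j-1}^2\ge2^{40}\sigma^2n/h$.

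We show by induction that $\mathcal L_j$ has a point within $R_j$ of $\boldsymbol\mu$. This holds for $j=0$, since $R_0\ge\sqrt n\ge\|\boldsymbol\mu\|$. Condition on the batches of the rounds before $j$, and let $\boldsymbol\nu\in\mathcal L_{j-1}$ be within $R=R_{j-1}$ of $\boldsymbol\mu$. Lemma 4 applies to $\boldsymbol\nu$ and $B_j$. Suppose its conclusion holds, and condition on $B_j$.

For an inlier $v\in B_{j,0}$, the point (6) differs from $\boldsymbol\mu$ by
$$\Pi\boldsymbol\xi_v-(I-\Pi)(\boldsymbol\mu-\boldsymbol\nu).$$
Since $\mathbf E\|\Pi\boldsymbol\xi_v\|^2\le\sigma^2\operatorname{rank}\Pi\le2^{-12}R^2$, we have $\|\Pi\boldsymbol\xi_v\|\le R/32$ with probability at least $3/4$. So, except with probability $4^{-h_0}$, one of the points (6) is within $\eta=R/16$ of $\boldsymbol\mu$. Condition on $B_{j,0}$ as well. As $\eta^2\ge2^{36}\sigma^2n/m\ge4q\sigma^2$, Lemma 5 gives a point of $\mathcal L_j$ within $5R/16\le R_j$ of $\boldsymbol\mu$.

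The total failure probability is at most $10J^2e^{-\alpha m/256}$. Since $\alpha m=\Omega(c\log n)$, this is at most $n^{-\delta-2}$ for large $c$.

Finally we check the running time of (3). Put $\omega=\min\{\beta,\tau/d\}$ and $\varepsilon=1/(600n)$. Replacing $W$ by $(1-\varepsilon)W+\varepsilon\omega I$ preserves feasibility and lowers $F$ by at most $257\varepsilon n<1/2$. It is thus enough to maximize $F$ to within $1/2$ under the extra constraint $W\succeq\varepsilon\omega I$. All candidates have norm at most $J\sqrt n$, by (6), and $\beta,\tau$ and their inverses are polynomially bounded. So $F$ has a polynomially bounded Lipschitz constant on this set, and the ellipsoid method applies. □

We return to the graph. Color the vertices independently and uniformly with four colors, and call the color classes $V_1,\dots,V_4$. By the Chernoff bound, except with probability $4ne^{-n_{\min}/32}$,
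$$|T_r\cap V_a|\ge n_r/8\quad\text{for all }r,a.\tag{7}$$
Fix a coloring that satisfies (7).

A *view* is an ordered pair $(a,b)$ of distinct colors. In this view, a vertex $v\notin V_a$ is represented by the row $\mathbf x_v=(\widehat A_{vw})_{w\in V_a}$. These rows are independent. If $v\in T_r$, then $\mathbf x_v$ has covariance at most $\sigma_r^2I$, and its mean $\boldsymbol\mu_r^a$ is the restriction of $\boldsymbol\mu_r$ to $V_a$. By (7),
$$\Delta_{rs}^2/8\le\|\boldsymbol\mu_r^a-\boldsymbol\mu_s^a\|^2\le\Delta_{rs}^2.\tag{8}$$
The rows of $V_b$ will supply directions along which to compare the vertices of $Y_{ab}=V\setminus(V_a\cup V_b)$.

Let $\Gamma=\{2^i/n:0\le i\le\lceil\log_2n\rceil\}$. Run **Centers** on the rows of $V_b$ for every $\sigma\in\Gamma$ and every power of two $m\le n$. Let $\mathcal L_{ab}$ consist of all returned points, together with the rows of $V_b$ themselves (these are used only in Section 5). Let $\operatorname{clip}_\gamma$ truncate each coordinate to $[-\gamma,\gamma]$, and define
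$$\Theta_{ab}=\{\operatorname{clip}_\gamma(\boldsymbol\nu-\boldsymbol\nu'):\boldsymbol\nu,\boldsymbol\nu'\in\mathcal L_{ab},\ \gamma\in\Gamma\}\setminus\{\mathbf 0\}.$$
Since $|\mathcal L_{ab}|=O(n\log^3n)$, we have $|\Theta_{ab}|\le n^3$.

Put $\ell=(\delta+5)\log n$. We call $\boldsymbol\theta$ a *witness* for $T_r,T_s$ if
$$\langle\boldsymbol\mu_r^a-\boldsymbol\mu_s^a,\boldsymbol\theta\rangle>4\ell\|\boldsymbol\theta\|_\infty+6\sqrt{(\sigma_r^2+\sigma_s^2)\ell}\;\|\boldsymbol\theta\|.\tag{9}$$

**Lemma 7.** *With probability at least $1-n^{-\delta-1}$, the set $\Theta_{ab}$ contains a witness for every separated pair.*

*Proof.* Let $\bar\sigma_r=\max\{\sigma_r,1/n\}$. For a cluster with $n_r\ge c\log^3n$, consider the call to **Centers** with $\bar\sigma_r\le\sigma<2\bar\sigma_r$ and $n_r/16<m\le n_r/8$. Take $T_r\cap V_b$ as the inliers and condition on the other rows. By Lemma 6 and a union bound, with the stated probability every such cluster has a point $\boldsymbol\nu_r\in\mathcal L_{ab}$ with
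$$\|\boldsymbol\nu_r-\boldsymbol\mu_r^a\|\le2^{24}\bar\sigma_r\sqrt{n/n_r}.\tag{10}$$

Fix a separated pair. Write $\Delta=\Delta_{rs}$, $S=\sigma_r^2+\sigma_s^2$, $\mathbf z=\boldsymbol\mu_r^a-\boldsymbol\mu_s^a$ and $\lambda=\|\boldsymbol\mu_r-\boldsymbol\mu_s\|_\infty$. For $p,p'\in[0,1]$,
$$|p-p'|\le p(1-p')+p'(1-p)=p(1-p)+p'(1-p')+(p-p')^2.$$
From this and the block structure,
$$\lambda\le S+\lambda^2,\qquad n_{\min}\lambda^2\le\Delta^2\le n\lambda^2.\tag{11}$$
Using (1) and $n_{\min}\ge c\log n$, we conclude that
$$\lambda\le\frac{2\Delta^2}{c\log n}.\tag{12}$$
Since $0<\Delta^2\le n\lambda^2$, inequality (12) gives first $\lambda\ge1/n$ and then $\Delta^2\ge c/n$. Together with (1), this shows $\bar\sigma_r^2n/n_r\le\Delta^2/c$, and likewise for $s$. For large $c$, both errors in (10) are therefore at most $\Delta/24$.

Choose $\gamma\in\Gamma$ with $\lambda\le\gamma<2\lambda$, and let $\boldsymbol\theta=\operatorname{clip}_\gamma(\boldsymbol\nu_r-\boldsymbol\nu_s)$. Clipping is the projection onto a cube that contains $\mathbf z$, so $\|\boldsymbol\theta-\mathbf z\|\le\Delta/12$. By (8), $\|\mathbf z\|\ge\Delta/3$. Hence $\|\boldsymbol\theta\|\ge\Delta/4$ and
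$$\langle\mathbf z,\boldsymbol\theta\rangle\ge\|\boldsymbol\theta\|\big(\|\boldsymbol\theta\|-\Delta/12\big)\ge\Delta\|\boldsymbol\theta\|/6.$$
On the other hand, by (12), (1) and $\Delta\le4\|\boldsymbol\theta\|$, the right side of (9) is at most
$$\left(\frac{64(\delta+5)}c+6\sqrt{\frac{\delta+5}c}\right)\Delta\|\boldsymbol\theta\|.$$
This is less than $\Delta\|\boldsymbol\theta\|/6$ for large $c$. □

For $u,v\in Y_{ab}$, define
$$D_{ab}(u,v)=\max_{\boldsymbol\theta\in\Theta_{ab}}\frac{\big(|\langle\mathbf x_u-\mathbf x_v,\boldsymbol\theta\rangle|-2\ell\|\boldsymbol\theta\|_\infty\big)_+}{\|\boldsymbol\theta\|},\tag{13}$$
where an empty maximum is zero. Let $t=\lceil3\ell\rceil$. The undirected graph $H_{ab}$ on $Y_{ab}$ joins each vertex to the $t$ other vertices nearest to it in $D_{ab}$, including all ties with the $t$-th.

**Lemma 8.** *With probability at least $1-2n^{-\delta-1}$, no edge of $H_{ab}$ joins two clusters that have a witness in $\Theta_{ab}$.*

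*Proof.* The rows of $Y_{ab}$ have independent coordinates and are independent of $\Theta_{ab}$. For $u\in T_r\cap Y_{ab}$ and $\boldsymbol\theta\in\Theta_{ab}$, Bernstein's inequality gives
$$|\langle\mathbf x_u-\boldsymbol\mu_r^a,\boldsymbol\theta\rangle|\le\sigma_r\sqrt{2\ell}\,\|\boldsymbol\theta\|+\ell\|\boldsymbol\theta\|_\infty\tag{14}$$
except with probability $2e^{-\ell}$. There are at most $n^4$ pairs $(u,\boldsymbol\theta)$, so (14) holds for all of them with the stated probability.

By (14), any two vertices of $T_r\cap Y_{ab}$ have dissimilarity at most $2\sigma_r\sqrt{2\ell}$. This set has at least $n_r/4>t$ vertices. So every neighbor chosen by a vertex $u\in T_r$ is within $2\sigma_r\sqrt{2\ell}$ of it. If $v\in T_s$ and the two clusters have a witness, then (9) and (14) give
$$D_{ab}(u,v)>4\sqrt{(\sigma_r^2+\sigma_s^2)\ell}\ge2\sqrt{2\ell}\,\max\{\sigma_r,\sigma_s\}.$$
Thus neither vertex chooses the other. □

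A cluster might still fall into several components of $H_{ab}$. By symmetry, however, two independent views are unlikely to break it in the same place.

**Lemma 9.** *Let $U=T_r\cap Y_{ab}$. The probability that the induced graphs $H_{ab}[U]$ and $H_{ba}[U]$ both have minimum degree at least $t$, while their union is disconnected, is at most $4e^{-\ell}$.*

*Proof.* Condition on the edges between $V_a$ and $V_b$ and on the random choices of **Centers**. This fixes $\Theta_{ab}$ and $\Theta_{ba}$. Now $H_{ab}$ depends only on the edges between $Y_{ab}$ and $V_a$, and $H_{ba}$ only on those between $Y_{ab}$ and $V_b$. So the two graphs are independent. The law of each is invariant under permutations of $U$, because the rows are independent and those of $U$ are identically distributed.

Let $\mathcal F_i$ be the family of $i$-element subsets of $U$ that are unions of components of $H_{ab}[U]$, each component having at least $t$ vertices. Define $\mathcal F_i'$ in the same way from $H_{ba}[U]$. Such a set is specified by a sequence of $\lfloor i/t\rfloor$ of its vertices that meets each of its components, so both families have at most $n^{i/t}$ members. By invariance, a given $i$-set lies in $\mathcal F_i$ with probability at most $n^{i/t}/\binom{|U|}i$, and the same is true for $\mathcal F_i'$. For $t\le i\le|U|/2$, independence gives
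$$\mathbf{Pr}[\mathcal F_i\cap\mathcal F_i'\ne\emptyset]\le n^{2i/t}\Big/\binom{|U|}i\le n^{2i/t}\,2^{-i}\le2^{-i/2},$$
where we used $t\ge4\log_2n$.

If the event in the statement occurs, the smallest component of the union belongs to $\mathcal F_i\cap\mathcal F_i'$ for some $i$ in this range. Its probability is therefore at most $\sum_{i\ge t}2^{-i/2}\le4e^{-\ell}$. □

### 4.3 Final Algorithm

The complete algorithm runs the above construction in all twelve views.

> **Algorithm 1: Cluster**$(\widehat A,\delta)$
>
> 1. Color the vertices at random with four colors.
> 2. For each ordered pair $(a,b)$ of distinct colors:
>    - Run **Centers** on the submatrix with rows $V_b$ and columns $V_a$, for all $\sigma\in\Gamma$ and all powers of two $m\le n$.
>    - Form the directions $\Theta_{ab}$ and the dissimilarity (13).
>    - Build the nearest neighbor graph $H_{ab}$.
> 3. Return the connected components of $H=\bigcup_{a\ne b}H_{ab}$.

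If some color class has at most $t$ vertices, the algorithm may return any partition. This does not happen under (7).

*Proof of Theorem 1.* There are $O(\log^2n)$ calls to **Centers** and at most $n^3$ directions in each view, so the running time is polynomial. With probability $1-O(n^{-\delta-1})\ge1-n^{-\delta}$, the coloring satisfies (7), the conclusions of Lemmas 7 and 8 hold in all views, and the event of Lemma 9 occurs for no cluster and no view. Assume all this.

Let $T_r$ be separated from every other cluster. By Lemmas 7 and 8, no edge of $H$ leaves $T_r$. Every vertex of $H_{ab}$ has degree at least $t$, so $H_{ab}[T_r\cap Y_{ab}]$ has minimum degree at least $t$ in every view. By Lemma 9, each set $T_r\cap Y_{ab}$ is connected in $H$. Any two vertices of $T_r$ use at most two colors, and so lie in a common $Y_{ab}$. Hence $T_r$ is a component of $H$. □

## 5 Small Clusters

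For small clusters, the difference of two rows is already a good direction. This amounts to counting common neighbors, an idea that goes back to Dyer and Frieze [14]; see also [8]. Algorithm 1 includes these directions, so it needs no change.

**Theorem 10.** *Theorem 1 remains true if we also call $T_r$ and $T_s$ separated whenever*
$$\Delta_{rs}^2>c(\sigma_r^2+\sigma_s^2)\sqrt{n\log n},\tag{15}$$
*with no assumption on sizes beyond $n_{\min}\ge c\log n$.*

*Proof.* Separation was used only to produce witnesses. So it is enough to find, in each view, a witness for each pair satisfying (15). We use the notation of Lemma 7, noting that (11) holds for every pair.

We first claim that $\Delta^2\ge\frac c4\log n$. If $\lambda>1/2$, then $\Delta^2\ge n_{\min}/4$. Otherwise (11) gives $\lambda\le2S$, and so $\Delta^2\le4nS^2$. Squaring (15) then gives $\Delta^4>\frac{c^2}4\Delta^2\log n$, which proves the claim.

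By (7), there are at least $n_{\min}/8$ disjoint pairs $v\in T_r\cap V_b$, $v'\in T_s\cap V_b$. For each, write $\boldsymbol\theta=\mathbf x_v-\mathbf x_{v'}=\mathbf z+\boldsymbol\xi$, where $\boldsymbol\xi$ has mean zero and covariance at most $SI$. By Markov's inequality, with probability at least $1/2$ we have both
$$\|\boldsymbol\xi\|\le2\sqrt{Sn}\qquad\text{and}\qquad|\langle\boldsymbol\xi,\mathbf z\rangle|\le2\sqrt S\,\Delta.$$
So some pair satisfies both, except with probability $2^{-n_{\min}/8}\le n^{-\delta-3}$. For this pair, (8) shows that (9) follows from
$$\Delta^2/8>2\sqrt S\,\Delta+4\ell+6\sqrt{S\ell}\,\Delta+12S\sqrt{n\ell}.$$
By (15) and the claim, each term on the right is at most $\Delta^2/40$ for large $c$. Thus $\boldsymbol\theta$ is a witness, and in particular is nonzero. It lies in $\Theta_{ab}$ because $\Gamma$ contains a number that is at least $1$. A union bound over pairs of clusters and views completes the proof. □

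In particular, under the sole assumption $n_{\min}\ge c\log n$, the whole partition is recovered if all pairs satisfy
$$\Delta_{rs}^2>c(\sigma_r^2+\sigma_s^2)\left(\frac n{\min\{n_r,n_s\}}+\log n\right).$$
Indeed, this implies (1) when both sizes are at least $c\log^3n$, and it implies (15) otherwise.

## 6 Tightness

Standard examples show that there is little room to weaken (1) as a general condition.

The term $\log n$ is needed by every algorithm. Take a uniformly random partition into two halves, with $P_{11}=p=(\log n)/n$ and all other probabilities zero. Then $\Delta_{12}^2=\frac12p\log n$, while the bracket in (1) is at most $p(2+\log n)$. So (1) holds with $c=1/3$. But with high probability $T_1$ contains isolated vertices, and these cannot be told apart from the vertices of $T_2$.

The evidence for the term $n/n_r$ is computational, and rests on conjectures. For a clique of size $m\le n/\log^2n$ planted in $G(n,1/2)$, we have $\Delta_{12}^2=m/4$, and the bracket in (1) is $(1+o(1))n/(4m)$. Multiplying the terms $n/n_r$ and $n/n_s$ by any factor tending to zero would thus find cliques of size $o(\sqrt n)$ in polynomial time.

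Similarly, take $k\ge\log n$ equal clusters, with probability $p$ inside clusters and $p'$ between them, where $p/2\le p'<p\le1/2$. Condition (1) becomes $n(p-p')^2\gtrsim k^2p$, which is the Kesten–Stigum threshold up to a constant. For $k\ll\sqrt n$, lower bounds against low-degree polynomials [10, 18] suggest that efficient algorithms cannot go below it.

## 7 Conclusion

Exact recovery of a cluster requires only that it be separated from each other cluster at the noise level of that pair, with no further price for the number of clusters. Our algorithm solves many convex programs and its constants are large. It remains open whether recursive partitioning by a single eigenvector, as in [11], can succeed under (1). It would also be interesting to combine (1) and (15) into a single radius for each cluster, by replacing $n/n_r$ in (1) with $\min\{n/n_r,\sqrt{n\log n}\}$.
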